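# Sensitivity analysis of the total variation resolvent at Lipschitz data in dimensions up to fourteen

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study monotone inclusions governed by the subdifferential of the total variation on a flat torus of dimension $n$. For $2\le n\le14$, we prove that the resolvent is semi-differentiable in $L^2$ at every Lipschitz function, with no nondegeneracy assumption on the solution. At the corresponding points the subdifferential has a maximal monotone proto-derivative, which we compute. From dimension eight on, regularity theory allows the level sets of the solution to be singular. The main step is to show that, for $n\le14$ and almost every level, the singularities are removable for the linearized problem. For $n\ge15$, we obtain convergence of the difference quotients only on the set where the gradient of the solution vanishes. An application to parametrized inclusions is given.

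**AMS Subject Classifications:** 49J53; 49K40; 49Q05; 49Q20; 47H05.

**Key words and phrases:** Sensitivity analysis; proto-differentiability; resolvent operators; total variation; prescribed mean curvature; removable singularities.

## 1 Introduction

The proto-derivative of Rockafellar [20] reduces the sensitivity analysis of a monotone inclusion to a question about its set-valued part. Adly and Rockafellar [1] showed that the solution of a parametrized strongly monotone inclusion in a Hilbert space is right-differentiable when this part has a maximal monotone proto-derivative and the other data are semi-differentiable. Wachsmuth [25] showed that the condition on the set-valued part is equivalent to directional differentiability of the resolvent. For subdifferentials, related equivalences are due to Do [14] and to Christof and Wachsmuth [12]. The remaining difficulty is to verify the condition for a given operator. The classical infinite-dimensional examples are the normal cones to polyhedric sets, treated by Mignot [19] and Haraux [16].

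We consider the total variation, a basic example of a nonsmooth function composed with a linear operator. Let $\mathbb T=\mathbb R^n/\mathbb Z^n$ with $n\ge2$, let $\mathcal H=L^2(\mathbb T)$, and set
$$V(g)=|Dg|(\mathbb T),\qquad B=\partial V,\qquad J=(\mathrm{Id}+B)^{-1}.$$
Thus $u=J(f)$ solves the denoising problem of Rudin, Osher and Fatemi [21]. The composite theorem in [1, Section 4] does not apply, since it requires a bounded linear operator and strong monotonicity in the dual variable. Chambolle, Duval, Peyré and Poon [6] proved stability results for the level sets of planar solutions. De Castro, Duval and Petit [13] proved that the shapes in a planar piecewise constant image are recovered up to smooth deformations, under a non-degenerate source condition. To our knowledge, the published literature contains no differentiability theorem for $J$ at general Lipschitz data when $n\ge2$.

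Our main result (Theorem 3.1) states that, if $n\le14$ and $f$ is Lipschitz, then
$$v=\lim_{t\downarrow0}\frac{J(f+th)-J(f)}{t}$$
exists in $\mathcal H$ for every $h\in\mathcal H$. On a level set of $u$ of positive measure, $v$ is the projection of $h$ onto a convex cone. On the rest of $\{\nabla u=0\}$, it is an average of $h$ over components of level sets. On $\{\nabla u\ne0\}$, it solves
$$wv-\operatorname{div}_\Sigma(w^2\nabla_\Sigma v)=wh,\qquad w=1/|\nabla u|,\tag{1.1}$$
on the regular part of almost every level set $\Sigma$.

The level sets solve prescribed mean curvature problems. For $n\ge8$, solutions of such problems can be singular [3]. The weight $w$ may then be unbounded, and the uniqueness of bounded solutions of (1.1) becomes the central issue. Generic regularity theorems for area minimizers are available up to dimension eleven [9, 11], but we do not show that almost every level set is smooth. We estimate instead the volume of the region where the level sets are irregular at scale $r$. The coarea formula and Harnack's inequality turn this estimate into a bound, of order nearly $r^{15-n}$, on the weighted capacity of the singular set of almost every level.

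The volume estimate combines the covering method of Cheeger and Naber [8] with the comparison of cones on different leaves due to Chodosh, Mantoulidis and Schulze [9, 10]. See also Li [17] for estimates of this type for area minimizers. For the use of Harnack's inequality between neighbouring minimal leaves, see Solomon [24].

Section 2 collects the background. Section 3 contains the proof of the main theorem. Section 4 applies it to parametrized inclusions, and Section 5 lists what remains open.

## 2 Background on the total variation and its level sets

We write $|E|$ for Lebesgue measure, $\sigma$ for $(n-1)$-dimensional Hausdorff measure, $\mathbb B_r(x)$ for open balls, and $P(E)=V(1_E)$ for the perimeter. The letter $C$ denotes varying constants.

**Definition 2.1** *The operator $B$ is proto-differentiable at $u$ relative to $\kappa\in B(u)$ if the graphs of $g\mapsto t^{-1}(B(u+tg)-\kappa)$ converge in the Painlevé–Kuratowski sense as $t\downarrow0$. The limit is the graph of the proto-derivative $D_pB(u|\kappa)$.*

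Since $V$ is positively homogeneous, $\kappa\in B(u)$ means that
$$\langle\kappa,g\rangle\le V(g)\ \text{ for all }g\in\mathcal H,\ \text{ with equality for }g=u.\tag{2.1}$$
In this case $\mathcal E(E):=P(E)-\int_E\kappa$ is nonnegative. The perimeter is lower semicontinuous and submodular, so the family $\{\mathcal E=0\}$ is stable under $L^1$-limits and under countable unions and intersections. By the coarea formula it contains $\{u>s\}$ for almost every $s$, hence $\{u>s\}$ and $\{u\ge s\}$ for every $s$. If $u=J(f)$ and $\kappa=f-u$, these sets therefore minimize
$$\mathcal E(E)+\int_E(s-u)=P(E)+\int_E(s-f).\tag{2.2}$$
By the comparison principle, $J$ is nonexpansive for the $L^\infty$ norm (see [5]). It commutes with translations, so it does not increase Lipschitz constants.

A set $E$ is a *$\Lambda$-minimizer* if $P(E)\le P(F)+\Lambda|E\triangle F|$ for all $F$. In $\mathbb R^n$ this is understood for compactly supported variations. We denote by $\partial E$ the support of $D1_E$ and by $\nu$ the inner normal. A point of $\partial E$ is *regular* if $\partial E$ is a $C^1$ hypersurface near it. A *minimizing cone* is a cone in $\mathbb R^n$ with nonempty boundary which is a $0$-minimizer.

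In the next proposition, (a)–(c) are taken from [18, Part III], [22] and [2], and (d) from [4, 23].

**Proposition 2.1** *Let $E$ be a $\Lambda$-minimizer.*

(a) *The singular set of $\partial E$ is closed, has dimension at most $n-8$, and is empty if $n\le7$.*

(b) *Every sequence of $\Lambda$-minimizers has a subsequence converging in $L^1_{\rm loc}$ to a $\Lambda$-minimizer. The perimeter measures then converge weakly, and the boundaries converge in the Painlevé–Kuratowski sense. Near a regular point of the limit, the boundaries are eventually single graphs converging in $C^1$.*

(c) *There are $r_0,\varepsilon_0,c_0>0$, depending on $n$ and $\Lambda$, such that for $x\in\partial E$ the ratio*
$$\theta_E(x,r)=e^{\Lambda r}\,\frac{\sigma(\partial E\cap\mathbb B_r(x))}{\alpha_{n-1}r^{n-1}}$$
*is nondecreasing on $(0,r_0]$ and lies between $1$ and $C(n,\Lambda)$. Here $\alpha_{n-1}$ is the volume of the unit ball of $\mathbb R^{n-1}$. If $\theta_E(x,r)<1+\varepsilon_0$, then $\partial E\cap\mathbb B_{c_0r}(x)$ is a graph with scale-invariant $C^{1,1/2}$ bounds. A $0$-minimizer with constant ratio about $x$ is a cone with vertex $x$. The monotonicity and the lower bound hold for all integral varifolds with mean curvature bounded by $\Lambda$.*

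(d) *The regular part of the boundary of a minimizing cone is connected. Two nested minimizing cones with the same vertex coincide.*

From now on **$f$ is Lipschitz, $u=J(f)$ and $\kappa=f-u$**. Both $u$ and $\kappa$ are Lipschitz, and the sets $E_s=\{u>s\}$ are $\Lambda$-minimizers with $\Lambda=\|\kappa\|_\infty$. Let $S$ be the countable set of levels for which the *plateau* $Z_s=\{u=s\}$ has positive measure. Up to null sets, $\mathbb T$ is the disjoint union of
$$Z=u^{-1}(S),\qquad Y=\{\nabla u=0\}\setminus Z,\qquad \Omega=\{\nabla u\neq0\}.$$
For $s\notin S$, let $\Sigma_s=\partial E_s$ and let $R_s$ be its regular part. Its mean curvature is $\kappa$, so $R_s$ is of class $C^2$ by Schauder theory. A *leaf* is a connected component of some $R_s$.

**Lemma 2.1** *Let $s\notin S$. Then $\Sigma_s=\{u=s\}$. For every leaf $\Gamma\subset R_s$, the closure $\overline\Gamma$ is a connected component of $\Sigma_s$, and $\overline\Gamma\cap R_s=\Gamma$.*

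**Proof.** By continuity, $\Sigma_s\subset\{u=s\}$. If $x\notin\Sigma_s$, then $E_s$ has full or zero measure near $x$. Since $E_{s'}\to E_s$ as $s'\to s$ from either side, Proposition 2.1(b) gives the same property for $E_{s'}$ when $s'$ is close to $s$. Hence $u(x)\ne s$.

Let $\Gamma'=R_s\setminus\Gamma$. By (a) and the area bound in (c), the singular set can be cut off by functions whose gradients tend to zero in $L^1(\Sigma_s)$. Thus $\Gamma$ and $\Gamma'$ define varifolds with mean curvature bounded by $\Lambda$, and each has density at least one on its closure.

Suppose that the two closures meet, and blow up $E_s$ at a common point to a minimizing cone. By (d), a compact connected subset of its regular boundary carries all but an arbitrarily small part of its area in the unit ball. By (b), the rescaled boundaries contain connected graphs over this subset. Each graph lies in only one of the rescalings of $\Gamma$ and $\Gamma'$, which contradicts the density bound for the other. So $\Sigma_s$ is the disjoint union of $\overline\Gamma$ and $\overline{\Gamma'}$. ■

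We shall use the following *charts*. Let $x\in R_s$, and take as last coordinate direction any unit vector $e$ with $e\cdot\nu(x)>0$. By Proposition 2.1(b), there are an open cylinder $Q\ni x$ over a disc $D$ and an open interval $I\ni s$ such that, for $s'\in I$, the set $E_{s'}\cap Q$ agrees almost everywhere with the epigraph of a function $\phi_{s'}$. Moreover $\phi_{s'}\to\phi_s$ in $C^1$ as $s'\to s$, and
$$u(y,\phi_{s'}(y))=s',\qquad \operatorname{div}a(\nabla\phi_{s'})=\kappa(y,\phi_{s'}),\qquad a(\xi):=\frac{\xi}{\sqrt{1+|\xi|^2}}.\tag{2.3}$$
The difference of two such functions solves a linear, uniformly elliptic equation whose zero-order coefficient is bounded by the Lipschitz constant of $\kappa$. After shrinking $D$, Harnack's inequality [15, Chapter 8] gives
$$\sup_D(\phi_{s''}-\phi_{s'})\le C\inf_D(\phi_{s''}-\phi_{s'})\qquad\text{for }s'<s''\text{ in }I.\tag{2.4}$$

## 3 Sensitivity analysis of the total variation resolvent

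For $h\in\mathcal H$ and $t>0$, we set
$$u_t=J(f+th),\qquad v_t=\frac{u_t-u}{t},\qquad \kappa_t=\kappa+t(h-v_t)\in B(u_t).$$
In the lemmas below, **$h$ is Lipschitz** and $\beta=\|h\|_\infty$. Then $|v_t|\le\beta$, and the functions $u_t$, $t\le1$, are uniformly Lipschitz.

We begin with the singularities, writing $\mathrm{II}$ for the second fundamental form. The first lemma is the cone comparison of [9, 10], and we include a proof for completeness.

**Lemma 3.1** *Let $\mathbf C,\mathbf C'$ be minimizing cones with vertex $0$, with $\mathbf C$ not a half-space. If $e+\mathbf C\subset\mathbf C'$, then $\mathbf C=\mathbf C'$ and $\mathbf C$ is invariant under translations along $e$.*

**Proof.** Dilation gives $\varepsilon e+\mathbf C\subset\mathbf C'$ for all $\varepsilon>0$. Hence $\mathbf C\subset\mathbf C'$, and the cones coincide by Proposition 2.1(d). It follows that $\zeta=\nu\cdot e\ge0$.

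On the regular part of $\partial\mathbf C\cap\mathbb S^{n-1}$ we have $\Delta\zeta+|\mathrm{II}|^2\zeta=0$. Testing with $\chi^2/(1+\zeta)$, where $\chi$ has compact support, gives
$$\int\chi^2\,\frac{|\mathrm{II}|^2\zeta}{1+\zeta}\le\int|\nabla\chi|^2 .$$
By Proposition 2.1(a) and (c), we can let $\chi\to1$ with $\int|\nabla\chi|^2\to0$. So $\nu$ is locally constant on $\{\zeta>0\}$. The regular part of $\partial\mathbf C$ is connected and $\mathbf C$ is not a half-space. Therefore $\zeta\equiv0$, that is, $\partial_e1_{\mathbf C}=0$. ■

For $x\notin Z$ and $s=u(x)$, let $\rho(x)$ be the supremum of the radii $r\le r_0$ such that $\Sigma_s\cap\mathbb B_r(x)$ is regular and satisfies $|\mathrm{II}|\le1/r$. At singular points set $\rho=0$. On each $\Sigma_s$, the function $\rho$ is $1$-Lipschitz, and it is positive exactly on $R_s$.

**Lemma 3.2** *For every $b<8$ there is $C$ such that, for all $r>0$, the set $\{x\notin Z:\rho(x)\le r\}$ lies in an open set of measure at most $Cr^b$. In particular, almost every point outside $Z$ lies on a leaf.*

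**Proof.** Write $\theta(x,r)=\theta_{E_{u(x)}}(x,r)$. By Proposition 2.1(c) and Schauder estimates, $\theta(x,r)<1+\varepsilon_0$ implies $\rho(x)>c_1r$ for a fixed $c_1>0$. It thus suffices to treat, for small $r$, the set
$$W_r=\{x\notin Z:\theta(x,r)\ge1+\varepsilon_0\}.$$
Fix $\tau\in(0,1/2)$. For $0<\eta<\min(r_0,1)$, call $x\notin Z$ *conical at scale $\ell$* if
$$\ell\le\eta^2,\qquad\theta(x,\eta\ell)\ge1+\varepsilon_0,\qquad\theta(x,\ell/\eta)-\theta(x,\eta\ell)\le\eta.$$

We claim that, for $\eta$ small, the points of any ball of radius $\ell$ that are conical at scale $\ell$ lie within $\tau\ell$ of an affine subspace of dimension $n-8$. For $n\le7$ this means that there are no such points.

Suppose that the claim fails along a sequence $\eta\to0$, and let $k=\max(n-7,0)$. We can then choose $k+1$ conical points in one ball, each after the first at distance more than $\tau\ell$ from the affine span of the preceding ones. Rescale the ball to unit size and pass to a subsequence. The points converge to affinely independent points $x_0,\dots,x_k$. Their superlevel sets converge to $0$-minimizers with constant density ratios, all at least $1+\varepsilon_0$. These limits have the form $x_i+\mathbf C_i$ with singular minimizing cones $\mathbf C_i$, and they are totally ordered by inclusion. By Lemma 3.1, the $\mathbf C_i$ coincide and are invariant along all the vectors $x_i-x_0$. Their singular set contains a subspace of dimension $k$, contrary to Proposition 2.1(a). This proves the claim.

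Fix such an $\eta$, and let $\tau^{m+1}<r\le\tau^m$. A point of $W_r$ is conical at scale $\tau^j$ for all $j\in\{0,\dots,m-1\}$ with at most $N$ exceptions, where $N$ does not depend on the point or on $r$. Indeed, only boundedly many of these $j$ satisfy $\tau^j>\eta^2$ or $\eta\tau^j<r$. For the others, use that $\theta(x,\cdot)$ is monotone and bounded, and that the intervals $[\eta\tau^j,\tau^j/\eta]$ have bounded overlap.

Divide $W_r$ into at most $(m+1)^N$ classes according to the set of exceptional indices. Cover each class successively by balls of radii $\tau^j$. In passing from $j$ to $j+1$, a ball is replaced by at most $C_n\tau^{-n}$ balls if $j$ is exceptional. Otherwise, by the claim, $C_n\tau^{8-n}$ balls suffice. Here $C_n$ depends only on $n$. The balls of the last generation have total volume at most
$$C(m+1)^N\tau^{-8N}(C_n\tau^8)^m.$$
This is at most $Cr^b$, provided that $\tau$ was chosen with $C_n\tau^8<\tau^b$. ■

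By Rademacher's theorem and the coarea formula, there is a Borel set $G\subset\mathbb R\setminus S$ of full measure with the following property. For $s\in G$, at $\sigma$-almost every point of $\Sigma_s$, the functions $u$ and $\kappa$ are differentiable and $\nabla u\ne0$. In a chart at level $s$ we write $\phi=\phi_s$ and $M=Da(\nabla\phi)$. Functions on $\mathbb T$ are evaluated on the graph of $\phi$ unless another argument is shown.

**Lemma 3.3** *Let $s\in G$. Then $w=1/|\nabla u|$ has a positive continuous representative on $R_s$. In every chart,*
$$\frac{\phi_{s'}-\phi}{s'-s}\longrightarrow\omega:=w\sqrt{1+|\nabla\phi|^2}\quad\text{locally uniformly as }s'\to s,\tag{3.1}$$
*and $\omega$ is a weak solution of*
$$\operatorname{div}(M\nabla\omega)=\omega\,\partial_e\kappa.\tag{3.2}$$
*Moreover, $\Omega=u^{-1}(G)$ up to a null set.*

**Proof.** By the first identity in (2.3), the quotients in (3.1) converge almost everywhere to $1/\partial_eu=\omega$. By (2.4), they are uniformly bounded. They solve uniformly elliptic equations with bounded right-hand sides, so they are locally equicontinuous and locally bounded in $W^{1,2}$ [15, Chapter 8]. This proves (3.1). The limit is positive because $u$ is Lipschitz. Subtracting the equations in (2.3) and using dominated convergence gives (3.2).

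By (2.3) and (3.1), $\nabla u\neq0$ at every point of $R_s$ where $u$ is differentiable. With Lemma 3.2, this shows that $u^{-1}(G)\setminus\Omega$ is null. The set $\Omega\setminus u^{-1}(G)$ is null by the coarea formula. ■

The next lemma is the source of the restriction on the dimension.

**Lemma 3.4 (Removability)** *Let $n\le14$. For almost every $s\in G$,*
$$\lim_{r\downarrow0}\ \frac1{r^2}\int_{R_s\cap\{r\le\rho\le2r\}}w^2\,d\sigma=0.\tag{3.3}$$
*For these $s$, equation (1.1) has at most one bounded weak solution in $W^{1,2}_{\rm loc}(R_s)$.*

**Proof.** Choose $(n+1)/2<b<b'<8$. By Lemma 3.2, $\{\rho\le2^{-j}\}$ lies in an open set $O_j$ with $|O_j|\le C2^{-jb'}$. The coarea formula gives
$$\int_G\ \sum_{j\ge0}2^{jb}\int_{R_s\cap O_j}w\,d\sigma\ ds\le\sum_{j\ge0}2^{jb}|O_j|<\infty .$$
Hence, for almost every $s$, there is $C_s$ such that
$$\int_{R_s\cap\{\rho\le r\}}w\,d\sigma\le C_sr^b\qquad(0<r\le1).\tag{3.4}$$

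Let $x\in R_s$ with $r\le\rho(x)\le2r$. By the curvature bound, a neighbourhood of $x$ in $R_s$ is a graph of slope at most one over a tangent disc of radius $c_nr$, and $\rho\le4r$ on this graph. Equation (3.2) holds on the disc with $e=\nu(x)$. Harnack's inequality and (3.4) give, for small $r$,
$$w(x)\le Cr^{1-n}\int_{R_s\cap\{\rho\le4r\}}w\,d\sigma\le CC_s\,r^{b+1-n}.$$
Using (3.4) once more, we bound the expression in (3.3) by $CC_s^2\,r^{2b-n-1}$, which tends to zero.

Let $\zeta$ be the difference of two bounded solutions. The function $\chi=\min\{1,(\rho/r-1)^+\}$ has compact support in $R_s$. Testing the equation for $\zeta$ with $\chi^2\zeta$ gives
$$\int_{R_s}w\chi^2\zeta^2\,d\sigma\le\int_{R_s}w^2\zeta^2|\nabla_\Sigma\chi|^2\,d\sigma .$$
As $r\downarrow0$, the right-hand side tends to zero by (3.3), while $\chi\to1$. Thus $\zeta=0$. ■

For $s\in G$, let $\mathcal D_s$ be the Hilbert space of functions $g\in W^{1,2}_{\rm loc}(R_s)$ with $\int(wg^2+w^2|\nabla_\Sigma g|^2)\,d\sigma<\infty$. For a datum $h\in L^2(w\sigma)$, let $T_sh$ be the minimizer over $\mathcal D_s$ of
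$$\int_{R_s}\big(w(g-h)^2+w^2|\nabla_\Sigma g|^2\big)\,d\sigma .$$
The map $T_s$ is linear and nonexpansive in $L^2(w\sigma)$, and $T_sh$ solves (1.1). By truncation, $T_sh$ is bounded when $h$ is. By the coarea formula, every element of $\mathcal H$ belongs to $L^2(w\sigma)$ on almost every $R_s$.

**Lemma 3.5** *Let $n\le14$. For almost every $s\in G$, the functions $v_t$ converge pointwise on $R_s$ to a continuous representative of $T_sh$. Consequently, $v_t$ converges in $L^2(\Omega)$.*

**Proof.** Take $s$ as in Lemma 3.4 and fix $c\in\mathbb R$. The sets $F_t=\{u_t>s+tc\}$ are $(\Lambda+1)$-minimizers for small $t$, and
$$E_{s+t(c+\beta)}\subset F_t\subset E_{s+t(c-\beta)}.\tag{3.5}$$
They converge to $E_s$. In each chart they are therefore epigraphs of functions $\phi^t$ converging to $\phi$ in $C^1_{\rm loc}$. By (2.2),
$$\operatorname{div}a(\nabla\phi^t)=(f+th)(y,\phi^t)-s-tc,\qquad\operatorname{div}a(\nabla\phi)=f(y,\phi)-s.$$
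By (3.1) and (3.5), the quotients $(\phi^t-\phi)/t$ are locally bounded. As in Lemma 3.3, every sequence $t\downarrow0$ has a subsequence along which they converge locally uniformly and weakly in $W^{1,2}_{\rm loc}$. We may arrange this simultaneously in countably many charts covering $R_s$. The limit $\psi$ satisfies
$$\operatorname{div}(M\nabla\psi)=\psi\,\partial_ef+h-c.\tag{3.6}$$

Put $v=c-\psi/\omega$. If $x_t\in\partial F_t$ and $x_t\to x\in R_s$, then (3.1) gives
$$v_t(x_t)=c-\frac{u(x_t)-s}{t}\longrightarrow v(x).$$
So $v$ does not depend on the chart, and $|v|\le\beta$. Since $\partial_ef=\partial_e\kappa+1/\omega$ and $M$ is symmetric, (3.2) and (3.6) yield
$$-\operatorname{div}(\omega^2M\nabla v)=\operatorname{div}\big(M(\omega\nabla\psi-\psi\nabla\omega)\big)=\omega(h-v).$$
The inverse of the metric tensor of the graph is $\sqrt{1+|\nabla\phi|^2}\,M$, so this equation is (1.1). By Lemma 3.4, $v=T_sh$. In particular, $v$ depends neither on the subsequence nor on $c$.

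Let $x=(y,\phi(y))\in R_s$. If $c>v(x)$, then $\phi^t(y)>\phi(y)$ for small $t$, whence $v_t(x)\le c$. If $c<v(x)$, then similarly $v_t(x)\ge c$ for small $t$. Thus $v_t(x)\to v(x)$. The last assertion follows from the coarea formula and dominated convergence. ■

We turn to the set $Y$, which may have positive measure although its levels form a null set. Let $\mu$ be the image of Lebesgue measure under $u$, and let $(m_s)$ be the conditional probabilities of Lebesgue measure given $u=s$.

Choose a translate of the dyadic grids of $\mathbb R$ that avoids $S$. A *cell of generation $k$* is a connected component $U$ of $u^{-1}(I)$, where $I$ is an open grid interval of length $2^{-k}$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the closed span of the functions
$$1_U\,\gamma(u),\qquad U\text{ a cell over }I,\quad\gamma\in C^1_c(I).\tag{3.7}$$

**Lemma 3.6** *For $\mu$-almost every $s\notin S$, the measure $m_s$ is carried by $R_s$. On each leaf it either vanishes or has a density with respect to $\sigma$ that is locally bounded above and below by positive constants. For $g\in\mathcal H$ and almost every $x\notin Z$, the value $\Pi g(x)$ is the $m_{u(x)}$-mean of $g$ over the leaf through $x$.*

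**Proof.** The first assertion follows from Lemma 3.2. For a chart $(Q,I)$, let $O=Q\cap u^{-1}(I)$, and let $\mu_O$ be the image under $u$ of Lebesgue measure on $O$. The part of $O$ where $y\in D'\subset D$ and $s'<u\le s''$ has measure $\int_{D'}(\phi_{s''}-\phi_{s'})\,dy$. By (2.4), the image of Lebesgue measure on $O$ under $(y,u)$ therefore lies between two positive multiples of $dy\otimes\mu_O$. By uniqueness of disintegration, $m_s|_O$ is comparable to $\frac{d\mu_O}{d\mu}(s)\,dy$ on the graph of $\phi_s$. Countably many of the open sets $O$ cover all the leaves, and each leaf is connected. This gives the second assertion.

The closed spans of the functions (3.7) of generation $k$ increase with $k$, so the corresponding projections $\Pi_k$ converge strongly to $\Pi$. The value $\Pi_kg(x)$ is the $m_{u(x)}$-mean of $g$ over the cell $U_k\ni x$. The set $\bigcap_k\overline{U_k}$ is connected and lies in $\{u=u(x)\}$. Hence the $U_k$ decrease to the component of this level set containing $x$. By Lemma 2.1, the regular part of this component is the leaf through $x$. That leaf has positive $m_{u(x)}$-measure for almost every $x$, since each level has countably many leaves. The last assertion follows. ■

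**Lemma 3.7** *In every dimension, $v_t\to\Pi h$ in $L^2(Y)$.*

**Proof.** *Step 1: a calibration.* By (2.1) and the Hahn–Banach theorem, $\kappa=-\operatorname{div}z$ for some field with $|z|\le1$. We show that $z=\nu$ almost everywhere outside $Z$ (compare [7]). For the mollifications $z_\varepsilon$ we have
$$\int_{R_s}(1-z_\varepsilon\cdot\nu)\,d\sigma\longrightarrow\mathcal E(E_s)=0.$$
The integrand is nonnegative, so the divergence theorem gives
$$\int_{E_s}(z\cdot\nabla\zeta-\kappa\zeta)=-\int_{R_s}\zeta\,d\sigma\qquad(\zeta\in C^1(\mathbb T)).$$
Blowing up this identity at a Lebesgue point $x\in R_s$ of $z$ gives $z(x)\cdot\nu(x)=1$. Lemma 3.2 completes the step.

*Step 2: asymptotic constancy on leaves.* By (2.1), $\langle\kappa_t-\kappa,u\rangle\le0$. Therefore
$$\int_{\mathbb T}(|\nabla u_t|-z\cdot\nabla u_t)=\langle\kappa_t-\kappa,u_t\rangle\le t^2\langle h-v_t,v_t\rangle\le Ct^2.\tag{3.8}$$
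The integrand is nonnegative, and $\nabla u_t\rightharpoonup\nabla u=0$ weakly in $L^2(Y)$. Hence $\int_Y|\nabla u_t|\to0$. The tangential part $\xi^\top$ of a vector satisfies $|\xi^\top|^2\le2|\xi|(|\xi|-\nu\cdot\xi)$. So (3.8) gives
$$\int_Y|\nabla_\Sigma v_t|=\frac1t\int_Y|\nabla_\Sigma u_t|\le C\Big(\int_Y|\nabla u_t|\Big)^{1/2}\longrightarrow0 .$$

By Lemma 3.3, $Y=u^{-1}(N)$ up to a null set, where $N=\mathbb R\setminus(G\cup S)$. Every sequence $t\downarrow0$ thus has a subsequence along which $\int|\nabla_\Sigma v_t|\,dm_s\to0$ for $\mu$-almost every $s\in N$. On each leaf of positive $m_s$-measure, use Lemma 3.6 and the Poincaré inequality on an exhaustion by compact connected domains. Since $|v_t|\le\beta$, we obtain $v_t-\Pi v_t\to0$ in $L^2(m_s)$. By dominated convergence, and because the sequence was arbitrary,
$$v_t-\Pi v_t\to0\quad\text{in }L^2(Y).\tag{3.9}$$

*Step 3: the weak limit.* Let $g$ be of the form (3.7). For small $|\varepsilon|$,
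$$V(u+\varepsilon g)=\int(1+\varepsilon1_U\gamma'(u))|\nabla u|$$
is affine in $\varepsilon$. So (2.1) forces $\kappa\in B(u+\varepsilon g)$. For fixed $\ell\in\mathbb R$ and small $t$, monotonicity of $B$ now gives $\langle h-v_t,v_t-\ell g\rangle\ge0$. As $\ell$ is arbitrary and $v_t$ is bounded, $\langle h-v_t,g\rangle\to0$. Hence $\Pi v_t\rightharpoonup\Pi h$. By (3.9), $v_t\rightharpoonup\Pi h$ in $L^2(Y)$.

*Step 4: strong convergence.* Let $\Phi\in C^1(\mathbb R)$ be nondecreasing. By the coarea formula, $\kappa\in B(\Phi(u))$ and $\kappa_t\in B(\Phi(u_t))$. Monotonicity of $B$ gives
$$\liminf_{t\downarrow0}\int_{\mathbb T}\Phi'(u)(h-v_t)v_t\ge0 .$$
Approximating $1_N$ in $L^1(\mu)$ by such functions $\Phi'$, we obtain
$$\limsup_{t\downarrow0}\int_Yv_t^2\le\int_Yh\,\Pi h=\int_Y(\Pi h)^2 .$$
Together with Step 3, this proves the lemma. ■

It remains to treat the plateaus. For $s\in S$, set
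$$\mathcal L_s=\{F\subset Z_s:\mathcal E(E_s\cup F)=0\},\qquad K_s=\{g\in L^2(Z_s):\{g>c\}\in\mathcal L_s\ \text{for all }c\in\mathbb R\}.$$
The family $\mathcal L_s$ contains $\emptyset$ and $Z_s$, and it is stable under $L^1$-limits and under countable unions and intersections. It follows that $K_s$ is a closed convex cone. For sums, use
$$\{g_1+g_2>c\}=\bigcup_{q\in\mathbb Q}\big(\{g_1>q\}\cap\{g_2>c-q\}\big).$$

**Lemma 3.8** *In every dimension and for every $s\in S$, $v_t\to\operatorname{proj}_{K_s}h$ in $L^2(Z_s)$.*

**Proof.** Fix $c$. By (2.2), the set $F_t=\{u_t>s+tc\}$ minimizes
$$\mathcal E(E)+\int_E(s-u)+t\int_E(c-h).$$
For $F\in\mathcal L_s$, the set $E_s\cup F$ minimizes each of the first two terms. Hence
$$0\le\mathcal E(F_t)\le t\Big(\int_{E_s\cup F}(c-h)-\int_{F_t}(c-h)\Big).$$
In particular, the sets $F_t$ have bounded perimeters. Each of their $L^1$-cluster points has the form $E_s\cup F^c$, where $F^c$ minimizes $\int_F(c-h)$ over $\mathcal L_s$.

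Let $F$ and $F'$ be minimizers for $c<c'$. Comparison with $F\cup F'$ and $F\cap F'$ gives
$$\int_{F'\setminus F}(c'-h)\le0\le\int_{F'\setminus F}(c-h),$$
so $F'\subset F$. If some $c$ has two distinct minimizers, their union and intersection are minimizers of different measures. The open intervals between these measures are disjoint for different $c$. Hence $F^c$ is unique for all but countably many $c$, and for these $c$ we have $\{v_t>c\}\cap Z_s\to F^c$.

By the layer-cake formula and the bound $|v_t|\le\beta$, the functions $v_t$ converge in $L^2(Z_s)$ to some $v$ with $\{v>c\}=F^c$ for almost every $c$. Thus $v\in K_s$, and for every $g\in K_s$,
$$\frac12\int_{Z_s}\big((g-h)^2-(v-h)^2\big)=\int_{\mathbb R}\Big(\int_{\{g>c\}}(c-h)-\int_{F^c}(c-h)\Big)dc\ge0.\qquad■$$

We can now state the main result.

**Theorem 3.1** *Let $f$ be Lipschitz on $\mathbb T$, $u=J(f)$ and $\kappa=f-u$. For $h\in\mathcal H$, let $v_t=(J(f+th)-u)/t$. As $t\downarrow0$, the following assertions hold.*

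(i) *For every $n\ge2$, $v_t$ converges in $L^2(Z)$, and its limit on each plateau $Z_s$ is $\operatorname{proj}_{K_s}h$.*

(ii) *For every $n\ge2$, $v_t$ converges in $L^2(Y)$ to the leafwise mean $\Pi h$.*

(iii) *For $2\le n\le14$, $v_t$ converges in $L^2(\Omega)$, and its limit on almost every $R_s$ is $T_sh$.*

*Consequently, for $2\le n\le14$, the resolvent $J$ is semi-differentiable at $f$. The operator $B$ is then proto-differentiable at $u$ relative to $\kappa$, and $D_pB(u|\kappa)$ is maximal monotone. We have $g^*\in D_pB(u|\kappa)(g)$ if and only if*

- *on each plateau, $g\in K_s$ and $g^*$ belongs to the normal cone $N_{K_s}(g)$;*
- *on $Y$, $\Pi g=g$ and $\Pi g^*=0$;*
- *for almost every $s$, $g\in\mathcal D_s$ and*
$$\int_{R_s}w^2\,\nabla_\Sigma g\cdot\nabla_\Sigma\zeta\,d\sigma=\int_{R_s}w\,g^*\zeta\,d\sigma\qquad\text{for all }\zeta\in\mathcal D_s .$$

**Proof.** For Lipschitz $h$, assertions (i)–(iii) follow from Lemmas 3.8, 3.7 and 3.5. The bound $|v_t|\le\beta$ allows us to sum over the plateaus.

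The maps $h\mapsto v_t(h)$ are nonexpansive in $\mathcal H$, so convergence extends by density to every $h$. The formulas in (i) and (ii) extend by continuity. For (iii), choose Lipschitz functions $h_j$ with $\sum_j\|h_j-h\|^2<\infty$. By the coarea formula, both the $h_j$ and the corresponding limits converge in $L^2(w\sigma)$ on almost every $R_s$. The continuity of $T_s$ gives the formula.

Let $n\le14$, and denote the limit by $v(h)$. Nonexpansiveness gives $v_t(h')\to v(h)$ as $t\downarrow0$ and $h'\to h$, which is semi-differentiability. The graph in Definition 2.1 equals
$$\{(v_t(h),\,h-v_t(h)):h\in\mathcal H\}.$$
These graphs therefore converge to $\{(v(h),h-v(h)):h\in\mathcal H\}$. The limit operator is monotone and its sum with $\mathrm{Id}$ is onto, so it is maximal monotone. Finally, the three conditions express the identity $g=v(g+g^*)$ on $Z$, $Y$ and $\Omega$. ■

**Remark 3.1** For a proper lower semicontinuous convex function on a Hilbert space, directional differentiability of the proximal map is equivalent to twice epi-differentiability in the sense of Mosco (see [14] and [12, Theorem 4.1]). So, for $2\le n\le14$, the total variation has the latter property at every Lipschitz $u$ relative to every Lipschitz subgradient. The formulas also show that, in these dimensions, $J$ is Gâteaux differentiable at a Lipschitz $f$ exactly when every $K_s$ is a subspace.

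**Remark 3.2** The proofs do not depend on the side length of the torus. Even reflection preserves Lipschitz functions and creates no variation on the reflecting faces. Hence, for $2\le n\le14$, the resolvent of the total variation on the open cube $(0,1)^n$ is also semi-differentiable at every Lipschitz function.

## 4 Application to parametrized total variation problems

For $t\in[0,\delta)$, consider the inclusion
$$\xi(t)\in A(t,x(t))+\lambda(t)B(x(t)),\tag{4.1}$$
where $\lambda(t)>0$, and where $A(t,\cdot):\mathcal H\to\mathcal H$ is Lipschitz and strongly monotone, uniformly in $t$. It has a unique solution $x(t)$. Following [1], we call $A$ semi-differentiable at $x$ if
$$D_sA(x)(g)=\lim_{t\downarrow0,\ g'\to g}\frac{A(t,x+tg')-A(0,x)}{t}$$
exists for every $g\in\mathcal H$.

**Theorem 4.1** *Let $2\le n\le14$, and suppose that*

(i) *$\xi$ and $\lambda$ are right-differentiable at $0$;*

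(ii) *$A$ is semi-differentiable at $x(0)$;*

(iii) *there is $\alpha>0$ such that $\xi(0)+\alpha g-A(0,g)$ is a Lipschitz function on $\mathbb T$ for every $g\in\mathcal H$.*

*Then $x(0)$ and $\kappa=(\xi(0)-A(0,x(0)))/\lambda(0)$ are Lipschitz, and $x$ is right-differentiable at $0$. Its derivative is the unique solution of*
$$\xi'(0)-\lambda'(0)\kappa\in D_sA(x(0))(x'(0))+\lambda(0)\,D_pB(x(0)|\kappa)(x'(0)),\tag{4.2}$$
*with the proto-derivative given by Theorem 3.1.*

**Proof.** By (2.1), $\kappa\in B(x(0))=B(\alpha x(0)/\lambda(0))$. Hence
$$\frac{\alpha x(0)}{\lambda(0)}=J\Big(\frac{\xi(0)+\alpha x(0)-A(0,x(0))}{\lambda(0)}\Big).$$
By (iii), $x(0)$ is Lipschitz, and so is $\kappa$. Theorem 3.1 applies with $f=x(0)+\kappa$.

For $\lambda\equiv1$, the statement of [1, Theorem 3.1] is that (i), (ii) and the existence of a maximal monotone proto-derivative $D_pB(x(0)|\kappa)$ imply that $x'(0)$ exists and is the unique solution of (4.2). In general, shrink $\delta$ and apply this statement to $A/\lambda$ and $\xi/\lambda$. The quotient rule gives (4.2). ■

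**Example 4.1** Let $2\le n\le14$, let $\mathcal V$ be a Hilbert space, and let $x(t)$ minimize
$$\tfrac12\|L(t)x-b(t)\|_{\mathcal V}^2+\tfrac{\alpha(t)}2\|x\|^2+\lambda(t)V(x).$$
Suppose that $L(t)\in\mathcal L(\mathcal H,\mathcal V)$, $b(t)\in\mathcal V$, $\alpha(t)>0$ and $\lambda(t)>0$ are right-differentiable in norm at $0$. Suppose also that the range of $L(0)^*$ consists of Lipschitz functions, as it does for a convolution with a Lipschitz kernel. Then Theorem 4.1 applies near $t=0$, with $A=\alpha\,\mathrm{Id}+L^*L$ and $\xi=L^*b$. The solution is thus right-differentiable for every observation $b(0)\in\mathcal V$, without any source condition.

## 5 Concluding remarks

We have verified the proto-differentiability hypothesis of [1] for the total variation at Lipschitz data in dimensions $2\le n\le14$. Lemmas 3.1, 3.2 and 3.4 are trivial for $n\le7$. From dimension eight on, they replace the smoothness of the level sets.

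We have not proved part (iii) of Theorem 3.1 for $n\ge15$, and we do not know whether it can fail. The restriction comes only from the need for an exponent $b$ with $(n+1)/2<b<8$. The full theorem holds in any dimension for each Lipschitz datum that satisfies (3.3) on almost every level. This includes data for which almost every level set is regular, and data for which the estimate of Lemma 3.2 holds with some $b>(n+1)/2$.

We have not treated domains with curved boundary, non-Lipschitz data, or the case $\alpha(0)=0$ in Example 4.1. Anisotropic total variations would need a substitute for the monotonicity formula used in Lemmas 2.1 and 3.2.

## References

[1] S. Adly and R. T. Rockafellar. *Sensitivity analysis of monotone inclusions via the proto-differentiability of the resolvent operator.* Math. Program., 189, 2021.

[2] W. K. Allard. *On the first variation of a varifold.* Ann. of Math., 95:417–491, 1972.

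[3] E. Bombieri, E. De Giorgi and E. Giusti. *Minimal cones and the Bernstein problem.* Invent. Math., 7:243–268, 1969.

[4] E. Bombieri and E. Giusti. *Harnack's inequality for elliptic differential equations on minimal surfaces.* Invent. Math., 15:24–46, 1972.

[5] A. Chambolle, V. Caselles, D. Cremers, M. Novaga and T. Pock. *An introduction to total variation for image analysis.* In Theoretical Foundations and Numerical Methods for Sparse Recovery. De Gruyter, 2010.

[6] A. Chambolle, V. Duval, G. Peyré and C. Poon. *Geometric properties of solutions to the total variation denoising problem.* Inverse Problems, 33, 2017.

[7] A. Chambolle, M. Goldman and M. Novaga. *Fine properties of the subdifferential for a class of one-homogeneous functionals.* Adv. Calc. Var., 8, 2015.

[8] J. Cheeger and A. Naber. *Quantitative stratification and the regularity of harmonic maps and minimal currents.* Comm. Pure Appl. Math., 66:965–990, 2013.

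[9] O. Chodosh, C. Mantoulidis and F. Schulze. *Generic regularity for minimizing hypersurfaces in dimensions 9 and 10.* Preprint, 2023.

[10] O. Chodosh, C. Mantoulidis and F. Schulze. *Improved generic regularity of codimension-1 minimizing integral currents.* Ars Inven. Anal., 2024.

[11] O. Chodosh, C. Mantoulidis, F. Schulze and Z. Wang. *Generic regularity for minimizing hypersurfaces in dimension 11.* Preprint, 2025.

[12] C. Christof and G. Wachsmuth. *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators.* arXiv:1711.02720.

[13] Y. De Castro, V. Duval and R. Petit. *Exact recovery of the support of piecewise constant images via total variation regularization.* arXiv:2307.03709.

[14] C. N. Do. *Generalized second-order derivatives of convex functions in reflexive Banach spaces.* Trans. Amer. Math. Soc., 334:281–301, 1992.

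[15] D. Gilbarg and N. S. Trudinger. *Elliptic partial differential equations of second order.* Springer, 2001.

[16] A. Haraux. *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities.* J. Math. Soc. Japan, 29:615–631, 1977.

[17] X. Li. *Minkowski content estimates for generic area minimizing hypersurfaces.* Preprint, 2023.

[18] F. Maggi. *Sets of finite perimeter and geometric variational problems.* Cambridge University Press, 2012.

[19] F. Mignot. *Contrôle dans les inéquations variationelles elliptiques.* J. Funct. Anal., 22:130–185, 1976.

[20] R. T. Rockafellar. *Proto-differentiability of set-valued mappings and its applications in optimization.* Ann. Inst. H. Poincaré Anal. Non Linéaire, 6:449–482, 1989.

[21] L. I. Rudin, S. Osher and E. Fatemi. *Nonlinear total variation based noise removal algorithms.* Physica D, 60:259–268, 1992.

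[22] L. Simon. *Lectures on geometric measure theory.* Australian National University, 1983.

[23] L. Simon. *A strict maximum principle for area minimizing hypersurfaces.* J. Differential Geom., 26:327–335, 1987.

[24] B. Solomon. *On foliations of $\mathbb R^{n+1}$ by minimal hypersurfaces.* Comment. Math. Helv., 61:67–83, 1986.

[25] G. Wachsmuth. *From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability.* arXiv:2109.13569.
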